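# How well can missing mass be estimated when every letter looks i.i.d.?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a stationary Markov chain with transition matrix $P$ and stationary distribution $\pi$, the bias of the Good-Turing (GT) estimator of missing mass is governed by the matrices $P^{\sim x}$, obtained by setting column $x$ of $P$ to zero. We ask what their eigenvalues can guarantee about squared error. Consider all finite irreducible chains, with no bound on the alphabet size, for which every $P^{\sim x}$ has exactly its i.i.d. eigenvalues $1-\pi_x,0,\dots,0$. On this class GT has bias at most $1/n$ with $n$ samples. We prove that the minimax squared-error risk is nevertheless $\Theta(1/\log n)$, and that it is $\Theta(\min\{T/n,1/\log n\})$ if the mixing time is at most $T$. The rate $1/\log n$ is attained, without a mixing assumption, by weighting repetitions of a letter by the reciprocal of their lag. Outside this class, we construct a random walk on $O(n)$ states for which GT has exactly its i.i.d. bias but constant mean squared error. For this walk, the distance from $1$ to the Perron eigenvalue of each $P^{\sim x}$ is within one percent of $\pi_x$.

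## 1 Introduction

The missing mass of a sample is the total probability of the letters it does not contain. For i.i.d. samples, the Good-Turing estimator [1] has mean squared error $O(1/n)$ on every alphabet, and this order is optimal [2].

Chandra, Thangaraj and Rajaraman [3] studied GT for Markov samples. They expressed its bias through the matrices $P^{\sim x}$ and gave conditions under which the bias vanishes. The main condition is $\lambda_{1,x}\le 1-c_0\pi_x$, where $\lambda_{1,x}$ is the Perron eigenvalue of $P^{\sim x}$. They found such a linear relation in chains fitted to text, and offered it as support for the practical success of GT. For diagonalizable rank-2 chains whose spectral gap $\beta$ is not too small, they placed the minimax risk between orders $1/(n\beta)$ and $1/(n\beta^5)$. They left the spectra of $P^{\sim x}$ for general chains to future study.

Later work assumes a bound $T$ on the mixing time instead. Pananjady, Muthukumar and Thangaraj [4] obtained risk $T/n$ up to a logarithm, and Skorski [5] removed the logarithm. The corresponding lower bounds [3, 4, 6] exceed order $1/n$ by using a second eigenvalue close to $1$. They do not apply to chains with favourable spectra.

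We give all the matrices $P^{\sim x}$ their i.i.d. spectra and determine the resulting minimax rate. This spectral information suffices for consistent estimation, but only at the rate $1/\log n$.

## 2 Missing stationary mass and chains with i.i.d. spectra

Let $X^n=(X_1,\dots,X_n)$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with irreducible transition probability matrix (t.p.m.) $P$ and stationary distribution $\pi$. Let $N_x$ count the occurrences of $x$, and let $\phi_1$ count the letters with $N_x=1$. With $I(\cdot)$ denoting an indicator, the missing stationary mass and its GT estimate are
$$M_0=\sum_x\pi_x I(N_x=0),\qquad \widehat M_0^{\rm GT}=\phi_1/n .$$
The minimax risk over a class $\mathcal P$ is
$$R_n^*(\mathcal P)=\inf_{\widehat M_0}\sup_{P\in\mathcal P}E[(\widehat M_0(X^n)-M_0)^2].$$
Alphabets are unknown finite sets of integers.

We write $\mathbf I$ for the identity matrix and $\mathbf 1$ for the all-ones column, and use three classes of chains.

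- $\mathcal S$ consists of the chains with $\det(\mathbf I-zP^{\sim x})=1-(1-\pi_x)z$ for every $x$. That is, each $P^{\sim x}$ has the eigenvalues it would have for $P=\mathbf 1\pi$.
- $\mathcal S(T)$ consists of the chains in $\mathcal S$ with $\max_x\|P^T(x,\cdot)-\pi\|_{TV}\le 1/4$.
- $\mathcal S_n$ consists of the chains with $P^t(x,x)=\pi_x$ for all $x$ and $1\le t\le n$.

Our first contribution shows that GT is not uniformly consistent on $\mathcal S_n$. Our second determines the minimax rates of all three classes. Unspecified constants are absolute unless stated otherwise.

## 3 Main Results

### 3.1 Convergence of the GT estimator

The spectral condition has a simple probabilistic meaning.

**Lemma 1.** *A chain belongs to $\mathcal S$ if and only if $P^t(x,x)=\pi_x$ for all $x$ and all $t\ge1$. In that case $P$ has eigenvalues $1,0,\dots,0$, and $P\in\mathcal S_n$. For $P\in\mathcal S_n$ and each fixed $x$, the variables $I(X_t=x)$, $1\le t\le n$, are i.i.d., and*
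$$E[\widehat M_0^{\rm GT}-M_0]=\sum_x\pi_x^2(1-\pi_x)^{n-1}\le 1/n .$$

*Proof.* Put $F(z)=\det(\mathbf I-zP)$ and $K=|\mathcal X|$. Cramer's rule gives
$$\det(\mathbf I-zP^{\sim x})=F(z)\sum_{t\ge0}P^t(x,x)z^t,\qquad \sum_x\det(\mathbf I-zP^{\sim x})=KF-zF'. \tag{1}$$
If $P\in\mathcal S$, the second identity and $F(1)=0$ force $F=1-z$. The first then gives $P^t(x,x)=\pi_x$. Conversely, these return probabilities give $\operatorname{tr}P^t=1$ for all $t\ge 1$. Hence $F=1-z$, and (1) shows that $P\in\mathcal S$.

For $P\in\mathcal S_n$, the Markov property shows that $x$ occurs at any $k$ prescribed sample times with probability $\pi_x^k$. This proves independence. The bias is a sum over letters, so it takes its i.i.d. value. ∎

An analysis that treats one letter at a time therefore cannot distinguish these samples from i.i.d. ones. Yet GT can fail on them.

**Theorem 2.** *There are constants $\kappa,c>0$ with the following property. For every large $n$, some random walk on $\mathbb Z_{\kappa n}$ belongs to $\mathcal S_n$ and satisfies*
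$$\pi_x\le 1-\lambda_{1,x}\le 1.01\,\pi_x\quad\text{for all }x,\qquad E[(\widehat M_0^{\rm GT}-M_0)^2]\ge c .$$

The proof is in Section 6. Thus a nearly perfect linear relation between $1-\lambda_{1,x}$ and $\pi_x$ does not certify GT, even together with i.i.d. bias.

### 3.2 An estimator based on return lags

Fix $1\le L<n$ and let $H_L=\sum_{s=1}^L1/s$. Set $w_s=1/(sH_L)$ for $1\le s\le L$, and $w_s=0$ for $s>L$. Let $\tau_x$ be the time of the first occurrence of $x$, and define
$$\widehat M_0^{\rm lag}=1-\sum_{x:\,\tau_x\le n-L}\ \sum_{s=1}^L w_s I(X_{\tau_x+s}=x),\qquad \rho_x=\sum_{s=1}^Lw_sP^s(x,x).$$

**Theorem 3.** *If a stationary chain satisfies $|\rho_x-\pi_x|\le\varepsilon\pi_x$ for all $x$, then*
$$E[(\widehat M_0^{\rm lag}-M_0)^2]^{1/2}\le\varepsilon+2\sqrt{(1+\varepsilon)/H_L}+\sqrt{L/n}.$$

The proof is in Section 5. On $\mathcal S_n$, the hypothesis holds with $\varepsilon=0$.

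### 3.3 Minimax rate

**Theorem 4.** *There are constants $c,C>0$ such that the following hold for all large $n$.*

1. $\displaystyle \frac{c}{\ln n}\le R_n^*(\mathcal S)\le R_n^*(\mathcal S_n)\le\frac{4+o(1)}{\ln n}.$
2. *For every integer $T\ge1$,*
$$c\min\Big\{\frac Tn,\frac1{\ln n}\Big\}\le R_n^*(\mathcal S(T))\le C\min\Big\{\frac Tn,\frac1{\ln n}\Big\}.$$

Every chain in $\mathcal S$ has spectral gap $\beta=1$, where the lower bound of [3] has order $1/n$. Part 2 shows that i.i.d. spectra give no improvement on the rate $T/n$ until $T$ reaches order $n/\ln n$. Beyond that point, slower mixing no longer changes the rate.

These results do not conflict with [3, Theorem 2], which concerns bias and also has diagonalizability and eigenvector hypotheses.

The lower bound, proved in Section 7, starts from a walk on $\mathbb Z_K$ that usually moves by $+1$, and moves by $1-k$ with probability about $1/(Kk)$. One backward jump causes many letters to repeat. Every letter can thus have return probability $1/K$, although $n\asymp K$ steps contain only $O(\ln n)$ informative jumps. We then enlarge the alphabet to make all the spectra exact, while barely changing this experiment.

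Several ingredients have precedents. Mehta and Schulman [7] constructed slowly mixing matrices with all nontrivial eigenvalues zero, without controlling the matrices $P^{\sim x}$. Our walk resembles the Hessenberg matrices that Mehta [8] defines by trace conditions. Adding states to prescribe a nonzero spectrum is familiar from symbolic dynamics [9], and our use of a Bézout identity is the pole-placement method of linear control. Return and collision counts are standard tools for estimating graph size; see [10], where the guarantees depend on mixing.

## 4 Conclusion and Future Directions

The i.i.d. spectra of the matrices $P^{\sim x}$ guarantee GT bias $O(1/n)$, but a minimax risk of only $\Theta(1/\log n)$. A polynomial risk bound requires further information, such as rank or mixing time.

Two questions remain. The walk of Theorem 2 is not in $\mathcal S$, and we do not know whether GT itself is uniformly consistent on $\mathcal S$. Also, our chains in $\mathcal S$ have very large alphabets, and we do not know whether $O(n)$ letters suffice.

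## 5 Proofs of Theorem 3 and Theorem 4, Upper bounds

Let $V=\{x:\tau_x\le n-L\}$. For $x\in V$ put $\xi_x=\sum_sw_sI(X_{\tau_x+s}=x)-\rho_x$. All lags below are positive integers.

**Lemma 5.** *Every Markov chain satisfies*
$$E\Big[\Big(\sum_{x\in V}\xi_x\Big)^2\Big]\le\frac4{H_L}E\sum_{x\in V}\rho_x .$$

*Proof.* Write $p_s(x)=P^s(x,x)$. The weights are nonincreasing and satisfy
$$(w_s+w_t)w_{s+t}\le w_sw_t, \tag{2}$$
with equality when $s+t\le L$. Given the path up to $\tau_x\le n-L$, the mean of $\xi_x$ is zero. Its second moment is
$$\sum_sw_s^2p_s(x)+\sum_{s,t}p_s(x)p_t(x)\big[(w_s+w_t)w_{s+t}-w_sw_t\big]\le\sum_sw_s^2p_s(x). \tag{3}$$

Next suppose $\tau_x<\tau_y\le n-L$, and condition on the path up to $\tau_y$. For a lag $u$, abbreviate $\ell=\tau_y-\tau_x+u$. Separating the two possible orders of later visits to $x$ and $y$, the conditional mean of $\xi_x\xi_y$ is
$$C_{xy}=\sum_uP^u(y,x)\Big[\sum_sw_sw_{\ell+s}p_s(y)+w_\ell\sum_{s>u}w_sP^{s-u}(x,y)-w_\ell\sum_sw_sp_s(y)\Big].$$
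Stopping at the first visit to $y$ at a lag greater than $\ell$ gives
$$\sum_{s>\ell}w_sP^{s-u}(x,y)\le w_\ell+\sum_sw_{\ell+s}p_s(y).$$
After this substitution, the coefficient of each $p_s(y)$ is nonpositive by (2). For $u<s\le\ell$ we use $w_\ell\le w_s$. Hence
$$C_{xy}\le\sum_uP^u(y,x)w_\ell^2+\sum_{u<s}w_s^2P^u(y,x)P^{s-u}(x,y). \tag{4}$$

Let $Z=E\sum_{x\in V}\sum_s(s-1)w_s^2p_s(x)$. Summed over $x$, the last term of (4) is at most $\sum_s(s-1)w_s^2p_s(y)$. Its total expectation is therefore at most $Z$.

The first term of (4) is the conditional mean of
$$\sum_\ell w_\ell^2\,I(X_{\tau_x+\ell}=x,\ \tau_x<\tau_y<\tau_x+\ell).$$
For fixed $x$ and $\ell$, at most $\ell-1$ letters $y$ qualify. So its total expectation is also at most $Z$.

The cross terms thus contribute at most $4Z$. Adding (3) and using $sw_s^2=w_s/H_L$ proves the lemma. ∎

To prove Theorem 3, write
$$M_0-\widehat M_0^{\rm lag}=\sum_{x\in V}\xi_x+\sum_{x\in V}(\rho_x-\pi_x)-\sum_x\pi_xI(n-L<\tau_x\le n).$$
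By Lemma 5, the first sum has second moment at most $4(1+\varepsilon)/H_L$. The second has absolute value at most $\varepsilon$. Stationarity makes $\Pr(\tau_x=t)$ nonincreasing in $t$, so the third has mean at most $L/n$. It lies in $[0,1]$, so the same bound holds for its second moment. Minkowski's inequality proves the theorem.

Taking $\varepsilon=0$ and $L=\lfloor n/\ln^2n\rfloor$ gives the upper bound in Theorem 4, part 1. For part 2, combine it with [5, Corollary 3]: for each integer $T\ge1$, there is an estimator with risk $O(T/n)$ on all stationary chains satisfying $\max_x\|P^T(x,\cdot)-\pi\|_{TV}\le1/4$. ∎

## 6 Proof of Theorem 2

We call a move by $1-k$ a *setback of size $k$*.

**Lemma 6.** *There is an integer $\kappa\ge16$ such that, for all large $K$, there is a t.p.m. $A(x,x+1-k)=\mu_k$, $0\le k<K$, on $\mathbb Z_K$ with the following properties. Here $m=4\lfloor K/\kappa\rfloor$.*

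1. *$A^t(x,x)=1/K$ for $1\le t\le m$.*
2. *$\mu_k=\frac1{Kk}+O\big(K^{-2}\ln\frac{2K}k\big)$ for $1\le k<K$. In particular, $\mu_k\le C/(Kk)$ for these $k$, and $\mu_0=1-O(\ln K/K)$.*
3. *The eigenvalues of $A$ on the nonconstant characters are distinct and nonzero.*
4. *$1/K\le1-\lambda_{1,x}\le1.01/K$ for all $x$.*

*Proof.* Appendix A. ∎

Take $K=\kappa n$. Then $A\in\mathcal S_n$, and only the risk bound remains to be shown.

Let $W$ be the sum of the $n-1$ setbacks. On the integers, the walk advances by $n-1-W$ and never moves right by more than one. So the number $D$ of distinct letters seen is at least $n-W$. Also $\phi_1\ge2D-n$ and $M_0=1-D/K$. On the event $W\le n/(10\kappa)$,
$$\widehat M_0^{\rm GT}-M_0\ge\frac{n-W}{K}-\frac{2W}n\ge\frac1{2\kappa}.$$

Put $\varepsilon=1/(40C)$, with $C\ge1$ from Lemma 6. A setback exceeds $\varepsilon n$ with probability $O(1/K)$. Hence, with probability bounded away from zero, none does. Conditionally on this, $EW\le 2C\varepsilon n^2/K=n/(20\kappa)$. By Markov's inequality, $W\le n/(10\kappa)$ has conditional probability at least $1/2$. ∎

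## 7 Proof of Theorem 4, Lower bounds

For a chain $P$, let $P_{[\gamma]}=(1-\gamma)P+\gamma\mathbf 1\pi$ be the chain that restarts with probability $\gamma$ at each step.

Define the *masked walk* with parameters $(K,h,\gamma)$ as follows. Run the stationary walk $A_{[\gamma]}$, and replace each position outside $[h]=\{1,\dots,h\}$ by $*$. Attach an independent uniform tag from $[16]$ to every other observation.

**Lemma 7.** *There is a constant $C_0$ such that the following holds for large $K$. Let $2\le h\le K/50$, $C_0\ln K/K\le\gamma\le1$ and $\varepsilon>0$. Then some $P\in\mathcal S$ has these properties.*

1. *Its alphabet consists of the heavy letters $[h]\times[16]$, each of stationary probability $1/(16K)$, and of light letters, each of stationary probability at most $\varepsilon$.*
2. *$P(x,y)\ge\frac{\gamma}{2-\gamma}\pi_y$ for all $x,y$.*
3. *After light letters are replaced by $*$, the law of $X^n$ is within total variation $O(nK^{-15})$ of the masked walk.*

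*Proof.* Appendix B. ∎

It suffices to prove part 2 of the theorem, since $T=n$ then gives part 1. As in [3, 6], we use Le Cam's method with a sample-dependent target. Let $a\ge5$ be an integer constant, chosen below, and set
$$K=an,\qquad h=\lfloor K/50\rfloor,\qquad \gamma=\min\{1,\max\{C_0\ln K/K,\,4/T\}\},$$
$$\delta=a^{-1}(n\gamma+\ln n)^{-1/2},\qquad K'=\lceil(1+\delta)K\rceil .$$
For large $n$ we have $K'\le(1+2\delta)K$. Apply Lemma 7 to $K$ and to $K'$, with the same $h,\gamma$ and with $\varepsilon=n^{-3}$. Both chains lie in $\mathcal S(T)$ by property 2: either they are i.i.d., or their distance from stationarity at time $T$ is at most $(1-\gamma/2)^T\le e^{-2}$.

**The masked walks are close.** Generate each walk from independent instructions, each specifying a restart position or a setback. The first instruction is a restart. Regard $U=\{1-n,\dots,h+n\}$ as a subset of both cycles, and merge all restarts outside $U$ into one instruction.

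Suppose the setbacks sum to at most $n$. Then each stretch between restarts stays within distance $n$ of its start. Stretches starting outside $U$ are entirely masked, and the others do not wrap around. So the masked walk is the same function of the instructions and tags for $K$ and $K'$. The supposition fails with probability at most
$$\sum_k\mu_k\min\{k,n\}=O(a^{-1}\ln a).$$

We compare the instruction laws in squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$. Lemma 6 gives
$$\sum_{k=1}^{K-1}\Big(\sqrt{\mu_k}-\frac1{\sqrt{Kk}}\Big)^2\le\sum_{k=1}^{K-1}Kk\Big(\mu_k-\frac1{Kk}\Big)^2=O(1/K),$$
and $(1-\sqrt{\mu_0})^2=O(1/K)$. The same holds for $K'$. Thus setbacks contribute $O((1+\delta^2\ln K)/K)$ per instruction. Since $|U|\le K/2$, restarts contribute $O(\gamma\delta^2)$, or $O(\delta^2)$ for the first instruction.

The sum over all instructions is $O(1/a)$. Squared Hellinger distance is subadditive over products, and its square root bounds total variation. So the masked walks are within total variation $O(a^{-1/2})$.

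**The samples are close.** Rename the light letters of each chain by a uniformly random injection into one large finite set, disjoint from the heavy letters. This defines two priors on $\mathcal S(T)$. By Lemma 1, some light letter repeats with probability at most $n^2\varepsilon=1/n$. If none repeats, then given the masked sequence, the light names are uniformly random distinct elements of that set. The two resulting sample laws therefore satisfy
$$\|\nu-\nu'\|_{TV}=O(a^{-1/2})+o(1).$$
Fix $a$ so that this is at most $1/800$ for large $n$.

**The targets differ.** Let $D$ count the distinct heavy letters in the sample. By Lemma 1,
$$E_\nu D=16h\big(1-(1-\tfrac1{16K})^n\big)\ge n/200 .$$
Since $D\le n$, the event $D\ge n/400$ has $\nu$-probability at least $1/400$. It thus has mass at least $1/800$ under $\min(\nu,\nu')$.

Up to an error of at most $n^{-2}$, the missing mass is $1-D/(16K)$ under the first prior and $1-D/(16K')$ under the second. On our event these values differ by at least $\delta/(12800a)$, which is much larger than $n^{-2}$. On each such sample, any estimate has error $\Omega(\delta)$ under one of the priors. Hence one of its two average risks is at least
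$$\Omega(\delta^2)=\Omega\big(\min\{T/n,\,1/\ln n\}\big).\qquad∎$$

## Appendix A: Proof of Lemma 6

We choose a determinant of the form $1-z+O(z^{m+1})$ and recover a circulant matrix from its roots.

Fix a small constant $\varepsilon>0$, and then a large integer $\kappa$. With $l=m/4$ and $\delta=\varepsilon/m$, put
$$V(z)=z^m\Big(\frac{z+\dots+z^l}{l}\Big)^4,\qquad D(z)=1-z+\delta V(z).$$
The polynomial $V$ is a convex combination of the powers $z^j$ with $m<j\le2m<K$. Write $v=m\arg z\in[-\pi m,\pi m]$, and let
$$\Omega=\{z:|z|^m\le e^{\varepsilon/2}(1+v^2)\}.$$
This star-shaped region contains the closed unit disc in its interior. For large $m$, its boundary satisfies
$$1\le|z|\le2,\qquad \tfrac2\pi|v|\le m|z-1|=O(1+|v|),\qquad |dz|=O(1/m)\,|dv| .$$

### A.1 A zero-free region

On $\partial\Omega$, summing the geometric series gives $|z+\dots+z^l|/l=O(|z|^l/(1+|v|))$. Hence $|V|=O(|z|^{2m}(1+|v|)^{-4})=O(1)$ there. By the maximum principle this holds throughout $\Omega$, with a constant independent of $\varepsilon\le1$.

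Suppose $D(z)=0$ with $z\in\Omega$. Then $|z-1|=O(\varepsilon/m)$, so $V(z)=1+O(\varepsilon)$ and $z=1+(\varepsilon+O(\varepsilon^2))/m$. Thus $m\ln|z|=\varepsilon+O(\varepsilon^2)$ and $v=O(\varepsilon^2)$. For small $\varepsilon$ this contradicts $z\in\Omega$. Fix such an $\varepsilon$.

We may now define $f=(D/\delta)^{1/K}$ analytically near $\Omega$, with $f>0$ on $[0,1]$ and $f(1)=1$. On $\partial\Omega$ we have $|D/\delta|=O(1+v^2)$, with a constant independent of $\kappa$. Since $m/K\le4/\kappa$, a large $\kappa$ ensures
$$|f(z)/z|^m\le e^{-\varepsilon/4}(1+v^2)^{-3/4}\qquad(z\in\partial\Omega). \tag{5}$$
Fix this $\kappa$. Then $m\asymp1/\delta\asymp K$.

### A.2 The eigenvalues

By (5) and Rouché's theorem, for $|u|<e^{\varepsilon/(4m)}$ the equation $z=uf(z)$ has a unique root $z(u)\in\Omega$. This root is simple and analytic in $u$, and $z(1)=1$. Write
$$g(u)=\frac1{f(z(u))}=\sum_{k\ge0}g_ku^k,\qquad \nu_k=\sum_{j\ge0}g_{k+jK}\quad(0\le k<K).$$
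The real circulant $A_0(x,x+1-k)=\nu_k$ has eigenvalues $g(\omega)/\omega=1/z(\omega)$, where $\omega^K=1$. Its row sums are $1$.

The $K$ numbers $z(\omega)$ are distinct because $\omega=z(\omega)/f(z(\omega))$. Each solves $D(z)=\delta z^K$. Consequently
$$\det(\mathbf I-zA_0)=D(z)-\delta z^K=(1-z)\Phi_0(z),\qquad \Phi_0(z)=1+\delta\,\frac{V(z)-z^K}{1-z}. \tag{6}$$
The polynomial $\Phi_0-1$ has coefficients in $[0,\delta]$, supported on the degrees $m<t<K$.

### A.3 The entries

Lagrange inversion gives $g_1=-f'(0)/f(0)=1/K$ and
$$g_k=-\frac1{k-1}[z^k]f(z)^{k-1}\qquad(k\ge2).$$
For $k\le m$ we may replace $D$ by $1-z$ in this formula. With $\alpha=(k-1)/K$, it becomes
$$g_k=\frac{\delta^{-\alpha}}{Kk}\prod_{i=1}^{k-1}\Big(1-\frac\alpha i\Big)=\frac{e^{\alpha\ln(K/k)+O(\alpha)}}{Kk}=\frac1{Kk}+O\Big(\frac{\ln(2K/k)}{K^2}\Big).$$
These coefficients and $g_0=\delta^{1/K}$ are positive. For $k>m$, Cauchy's formula on $\partial\Omega$ and (5) give
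$$|g_k|\le O(m^{-2})\,e^{-\varepsilon(k-1)/(4m)}\int_{\mathbb R}(1+v^2)^{-3/4}\,dv .$$
The integral is finite, so $\nu_k=g_kI(k\le m)+O(K^{-2})$. In particular, $\nu_k\ge-O(K^{-2})$.

For a large constant $b$, set $\mu_k=(1-b/K)\nu_k+b/K^2$. These numbers are positive and sum to $1$, so they define a t.p.m. $A$. Parts 2 and 3 of the lemma follow.

By (6), $\det(\mathbf I-zA)=(1-z)\Phi(z)$, where $\Phi(z)=\Phi_0((1-b/K)z)=1+O(z^{m+1})$. Taking logarithms gives $\operatorname{tr}A^t=1$ for $1\le t\le m$. A circulant has constant diagonal, so part 1 follows.

### A.4 The Perron eigenvalue

By (1) and symmetry,
$$\det(\mathbf I-zA^{\sim x})=(1-z+z/K)\Phi(z)+z(z-1)\Phi'(z)/K. \tag{7}$$
The smallest positive root is $1/\lambda_{1,x}\ge1$. On $[1,1+2/K]$ we have $\Phi\ge1$ and
$$0\le\Phi'\le e^2\delta K^2(1-b/K)^m\le K/200,$$
provided $b$ is large enough. So (7) is positive for $1\le z<(1-1/K)^{-1}$. At $z=(1-1.01/K)^{-1}$ it is at most $-0.01z/K+1.01z^2/(200K)<0$. This proves part 4. ∎

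## Appendix B: Proof of Lemma 7

For a chain $(P,\pi)$, put $N=P-\mathbf 1\pi$ and define the *defects*
$$\epsilon_t(x)=P^t(x,x)/\pi_x-1=N^t(x,x)/\pi_x\qquad(t\ge1).$$
By Lemma 1, we must make them all vanish. Their $\pi$-mean is $\operatorname{tr}N^t$. Restarting with probability $\gamma$ multiplies $\epsilon_t$ by $(1-\gamma)^t$.

Inner products and adjoints are taken in $L^2(\pi)$. We write $|f\rangle\langle g|$ for the matrix with entries $f(x)g(y)\pi_y$. If $f$ and $g$ have mean zero, adding this matrix to $P$ preserves the row sums and the identity $\pi P=\pi$.

We first show how to add memory to a chain without changing its defects. We then use this memory twice: to remove the nonzero eigenvalues of $N$, and to remove the remaining defects.

### B.1 Adding memory

**Lemma 8.** *For every $\delta>0$ there are a doubly stochastic $B\in\mathcal S$ on a finite set $Y$ and a nilpotent matrix $S$ with $0\le S\le B$ entrywise and*
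$$|Y|^{-1}\sum_{y,y'}(B-S)(y,y')\le\delta .$$

*Proof.* Call the left side the loss. Start with $B=(1)$ and $S=(0)$, which have loss $1$.

Given $(B,S)$ with loss at most $\delta_0$, take $A$ from Lemma 6 with $K$ so large that $S^m=0$. Let $J$ be the $K\times K$ matrix with all entries $1/K$, and put
$$B'=S\otimes A+(B-S)\otimes J.$$
This matrix is doubly stochastic, and $(B')^t=S^t\otimes(A^t-J)+B^t\otimes J$. The first term has zero diagonal for $t\le m$ and vanishes for $t\ge m$. Hence $B'\in\mathcal S$.

Let $S'$ retain the transitions of $B'$ that strictly increase the second coordinate, read in $\{1,\dots,K\}$. Then $S'$ is nilpotent. Its loss is at most $1-\mu_0+1/K+\delta_0(1/2+1/K)$, which is at most $2\delta_0/3$ for large $K$. Iterating proves the lemma. ∎

Now take a chain $(P,\pi)$, a set of letters $R$, an integer $L\ge1$ and a number $\zeta\in(0,1]$. Choose $(B,S)$ with loss at most $1/(2L)$. We define the *lift* $\widetilde P$.

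A letter $x\notin R$ has four copies $(x,\sigma,c)$, with sign $\sigma\in\{\pm1\}$ and colour $c\in\{\pm1\}$. A letter $x\in R$ has copies $(x,\sigma,c,y,r)$, where also $y\in Y$ and $r=(r_0,\dots,r_L)\in\{\pm1\}^{L+1}$. One step proceeds as follows.

1. The letter $x$ moves to $x'$ according to $P$.
2. If $x,x'\in R$, then $y$ moves to $y'$ according to $B$. With probability $\zeta S(y,y')/B(y,y')$ the step *carries*, meaning that $c'=c$ and $r'_{j-1}=r_j$ for $1\le j\le L$.
3. Every coordinate not yet specified is drawn uniformly and independently.

For $s=\pm1$, let $\chi_j^s=r_jI(c=s)$ on the copies of $R$, and $\chi_j^s=0$ elsewhere. Let $q_j$ be the stationary probability that $j+1$ consecutive letters of the original chain lie in $R$.

**Lemma 9.** *The lift has the following properties.*

1. *Its stationary law divides $\pi_x$ equally among the copies of $x$, and every copy has the same defects as $x$.*
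2. *On functions of $x$, the operators $\widetilde P,\widetilde P^*$ act as $P,P^*$. Both annihilate functions that are odd in $\sigma$.*
3. *For $t\ge0$, the functions $\widetilde P^t\chi_0^s$ and $(\widetilde P^*)^t\chi_j^s$ are bounded by $\zeta^t$ in absolute value and vanish where $c\ne s$. Moreover,*
$$\langle\chi_j^s,\widetilde P^t\chi_0^s\rangle=\eta_jI(t=j),\qquad \eta_j\ge\zeta^jq_j/4 .$$

*Proof.* Given the path of $x$, each step preserves uniformity of the added coordinates. Transition probabilities depend on neither the old nor the new sign. These facts give the stationary law and part 2.

For the defects, condition on a closed path of $x$ of length $t$. If it is not contained in $R$, the final added coordinates are uniform and independent of the initial ones. If it is contained in $R$, then $y$ returns with probability $B^t(y,y)=1/|Y|$. On that event some step fails to carry, since $S^t(y,y)=0$, so the final $(\sigma,c,r)$ is uniform. In both cases the chance of returning to the initial copy is the reciprocal of the number of copies.

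For part 3, condition on the path of $(x,y)$ and on which steps carry. The initial bit $r_j$ survives until time $t$ exactly when $t\le j$ and all $t$ steps carry. It then occupies position $j-t$, and the colour is unchanged. Fresh bits contribute zero to the forward conditional expectation, and discarded bits contribute zero to the backward one.

Given either endpoint, all steps carry with probability at most $\zeta^t$. For the final endpoint, this uses that its bits are uniform whichever steps carry. Finally, the initial colour is $s$ with probability $1/2$, and a union bound over the steps of $B$ gives $\eta_j\ge\frac12q_j\zeta^j(1-j/(2L))$. ∎

### B.2 Removing the nonzero eigenvalues

Put $\theta=\gamma/2$, $Q=A_{[\theta]}$ and $R=\mathbb Z_K\setminus[h]$. Throughout, $C_0$ and $K$ are sufficiently large. We first show that, for this chain,
$$q_j\ge\tfrac12e^{-\theta j/10}. \tag{8}$$
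Let $p=(1-\theta)\mu_0$ and $q=p+0.95\theta$. Let $\ell(x)$ be the number of $+1$ steps from $x$ to $[h]$, and put $v(x)=1-(p/q)^{\ell(x)}$. This function lies in $[0,1]$ and vanishes on $[h]$. Its mean is at least $1-h/K-1/(0.95\theta K)\ge0.95$. For $x\in R$,
$$Qv(x)\ge p\,v(x+1)+0.95\theta=q\,v(x).$$
Iteration gives $q_j\ge0.95q^j$. Since $q\ge1-0.06\theta\ge e^{-\theta/10}$, (8) follows.

Let $N=Q-\mathbf 1\pi$ and $\Phi(z)=\det(\mathbf I-zN)=\prod_{\omega\ne1}(1-z\lambda_\omega)$. The $\lambda_\omega$ are distinct and nonzero, with modulus at most $1-\theta$. Their first $m$ power sums vanish. For the function $u(x)=I(x=1)-I(x=2)$, Fourier expansion gives
$$\langle u,(\mathbf I-zN)^{-1}u\rangle=\sum_{\omega\ne1}\frac{|1-\omega|^2/K^2}{1-z\lambda_\omega}=\frac{\Psi(z)}{\Phi(z)},$$
where the real polynomial $\Psi$ has no root in common with $\Phi$.

Use the submultiplicative norm $\|\sum_j F_jz^j\|=\sum_j|F_j|e^{\theta j/2}$. We claim that there are real polynomials $f,d$, both divisible by $z^2$, such that
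$$(1-d/K)\Phi-f\Psi=1,\qquad \|f\|+\|d\|\le K^{-90}. \tag{9}$$
Take $f=z^Mp_M(z)$ with $M\ge2$, where $p_M$ has degree at most $K-2$ and interpolates the conditions $f\Psi=-1$ at the roots of $\Phi$. It is real by conjugation symmetry. With $Q$ fixed, its coefficients are at most a constant times $(1-\theta)^M$, so $\|f\|\to0$ as $M\to\infty$. The function $d=K(1-(1+f\Psi)/\Phi)$ is a polynomial divisible by $z^2$, and
$$\lim_{M\to\infty}\|d\|=K\|1-1/\Phi\|\le K\Big(\exp\Big(K\sum_{t>m}e^{-\theta t/2}\Big)-1\Big)\le K^{-91}.$$
A large $M$ proves (9).

Write $f=\sum_{j=0}^Lf_jz^{j+2}$ and $d=\sum_{j=0}^Ld_jz^{j+2}$. Lift $Q$ with this $L$ and with $\zeta=e^{-\theta/4}$. Let $o=\sigma I(x=1)$, $\chi_j=\chi_j^{+1}$ and $\alpha=K^{-45}$. Define $P_1=\widetilde Q+\Delta$, where
$$\Delta=\alpha\,|\chi_0\rangle\langle u+o|+\sum_{j=0}^L\frac1{\alpha\eta_j}\,|f_ju+d_jo\rangle\langle\chi_j| .$$
Expand $\Delta$ into rank-one terms in $u$, $o$ and the $\chi_j$. By (8), (9) and Lemma 9, their absolute coefficients sum to at most $\delta:=10K^{-45}$.

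The matrix $\Delta$ changes only transitions between a copy of $[h]$ and a copy of $R$. On these, $\widetilde Q$ is at least $\theta$ times the stationary probability of the destination. So $P_1$ is a t.p.m., and (8) remains valid for the set of copies of $R$.

Put $\widetilde N=\widetilde Q-\mathbf 1\widetilde\pi$ and $G=(\mathbf I-z\widetilde N)^{-1}$. Lifting preserves defects and hence traces, so $\det(\mathbf I-z\widetilde N)=\Phi$. Lemma 9 gives
$$\langle u+o,G\chi_0\rangle=\langle\chi_j,Gu\rangle=\langle\chi_j,Go\rangle=0,\qquad \langle\chi_j,G\chi_0\rangle=\eta_jz^j,$$
$$\langle u+o,G(f_ju+d_jo)\rangle=f_j\Psi/\Phi+d_j/K .$$
The matrix determinant lemma and (9) now yield
$$\det(\mathbf I-z(\widetilde N+\Delta))=\Phi\,(1-f\Psi/\Phi-d/K)=1 .$$
Thus $\widetilde N+\Delta$ is nilpotent.

From now on, $\epsilon_t$ denotes the defects of $P_1$. By nilpotency, they have mean zero and vanish for large $t$. Also $\epsilon_1=0$, because $\Delta$ has zero diagonal.

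To bound them, expand $(\widetilde N+\Delta)^t$. The operator $\widetilde N^i$ maps each of $u,o,\chi_0$ to a function bounded by $\zeta^i$. Its adjoint does the same for $u,o,\chi_j$. So a product containing $k\ge1$ factors $\Delta$ contributes at most $\delta^k\zeta^{t-k}$ to any defect. Hence
$$\|\epsilon_t\|_\infty\le K(1-\theta)^tI(t>m)+t\delta(\zeta+\delta)^{t-1}.$$
Summing gives
$$\sum_{t\ge1}e^{\theta t/10}\|\epsilon_t\|_\infty\le K\sum_{t>m}e^{-0.9\theta t}+O(\delta/\theta^2)\le K^{-30}. \tag{10}$$

### B.3 Removing the remaining defects

Lift $P_1$ over the set of all copies of $R$, now with $\zeta=1$. Choose the new $L$ so large that $2^{-L}\le\varepsilon$ and $\epsilon_t=0$ for $t>L$. The symbols $\sigma,c,\chi_j^s,\eta_j,\widetilde\pi$ and $\widetilde N$ now refer to this second lift. With $\alpha=K^{-15}$, put
$$a^s=\sigma I(c=-s),\qquad b_j^s=-\epsilon_{j+2}\,a^s,$$
$$\Delta_1=\alpha\sum_{s=\pm1}|\chi_0^s\rangle\langle a^s|,\qquad \Delta_2=\sum_{s=\pm1}\sum_{j=0}^L\frac1{\alpha\eta_j}\,|b_j^s\rangle\langle\chi_j^s| .$$
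By (8) and (10), each entry of $\Delta_1+\Delta_2$ is $O(K^{-15})$ times the stationary probability of its column. Let $P_2=\widetilde P_1+\Delta_1+\Delta_2$. This matrix may have small negative entries.

The functions $a^s$ and $b_j^s$ are odd in $\sigma$, while the $\chi_j^s$ are even. Also $\langle a^s,b_j^{s'}\rangle=0$: for $s\ne s'$ the supports are disjoint, and for $s=s'$ we use that $\epsilon_{j+2}$ has mean zero. Therefore
$$\Delta_1\widetilde N=\widetilde N\Delta_2=\Delta_1^2=\Delta_2^2=\Delta_1\Delta_2=0 .$$
It follows that
$$(\widetilde N+\Delta_1+\Delta_2)^t=\widetilde N^t+\widetilde N^{t-1}\Delta_1+\Delta_2\widetilde N^{t-1}+\Delta_2\widetilde N^{t-2}\Delta_1,$$
with the last term absent when $t=1$.

The two middle terms connect only opposite colours, so their diagonals vanish. By Lemma 9, the last term equals $\sum_s|b_{t-2}^s\rangle\langle a^s|$ for $2\le t\le L+2$, and vanishes for larger $t$. Its diagonal is $-\epsilon_t\widetilde\pi$, which cancels the diagonal of $\widetilde N^t$. Thus every defect of $P_2$ is zero.

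Finally, set $P=(1-\gamma')P_2+\gamma'\mathbf 1\widetilde\pi$, where
$$\gamma'=1-\frac{1-\gamma}{1-\theta}\,(1-C_1K^{-15})$$
and $C_1$ is a large constant. This amounts to two successive restarts. The first, with probability $C_1K^{-15}$, makes all entries positive. The second has probability $\gamma/(2-\gamma)$ and gives property 2 of Lemma 7. Restarts preserve zero defects, so $P\in\mathcal S$.

Each position in $[h]$ now has $16$ copies of equal probability. Every other letter has probability at most $2^{-L}\le\varepsilon$. This gives property 1.

For property 3, record the position of each letter in $\mathbb Z_K$ and, if it is heavy, its four added bits. A lift preserves the motion of the underlying letter, and the bits it adds to a heavy letter are always fresh. The perturbations and the first restart change each row by $O(K^{-15})$ in $\ell^1$. The second restart turns $A_{[\theta]}$ into $A_{[\gamma]}$. So, from any letter, the law of the next record is within $O(K^{-15})$ of one step of $A_{[\gamma]}$ with a fresh tag. The initial laws agree, and coupling step by step proves property 3. ∎
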